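# Keeping Up with the Empirical Minimizer: Optimal Gradient Complexity of Finite Sums with Insertions and Replacements

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual finite-sum minimization asks for an $\epsilon$-minimizer of the average of the first $t$ losses, for every $t\le n$. For smooth and strongly convex problems, the best known method uses $\tilde O(n/\epsilon^{1/3}+1/\sqrt\epsilon)$ gradients. The known lower bound excludes $O(n/\epsilon^\alpha)$ only for $\alpha<1/4$, and only for a restricted class of methods. We close this gap. Over all randomized algorithms, the complexity is $\min\{n^2,\sqrt{n/\epsilon},1/\epsilon\}$ up to one logarithmic factor, and we also determine its dependence on the condition number. Thus the exponent $1/3$ cannot be lowered, but the linear dependence on $n$ can. Our algorithms charge their gradient evaluations to the movement of the minimizer. For arbitrary replacements of the losses, we show that the optimal price of one unit of movement is $\tilde\Theta(L\sqrt{n/(\mu\epsilon)})$ gradients, where $L$ and $\mu$ are the smoothness and strong convexity constants and $n\ge (L/\mu)^2$.

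## 1 Introduction

A learner whose training set keeps changing must keep its model accurate on the current data. Let $\Omega\subset\mathbb R^d$ be a compact convex set, and let the losses $f_1,\dots,f_n$ arrive one per round. Write $F_t=\frac1t\sum_{i\le t}f_i$, and let $w_t^*$ minimize $F_t$ over $\Omega$. In round $t$ the learner must output $w_t\in\Omega$ with

$$\mathbb E\,[F_t(w_t)-F_t(w_t^*)]\le\epsilon. \tag{1}$$

Its cost is the total number of component gradients that it evaluates.

Mavrothalassitis et al. (2024) introduced this problem as *continual finite-sum minimization*. Solving each prefix separately costs $O(n/\epsilon)$ with stochastic gradient descent (SGD), or $\tilde O(n^2)$ with variance reduction. Their method CSVRG costs $\tilde O(n/\epsilon^{1/3}+1/\sqrt\epsilon)$. They also proved that no method in a class of "natural" first-order methods achieves $O(n/\epsilon^\alpha)$ with $\alpha<1/4$. To our knowledge, both the correct exponent and the joint dependence on $n$ and $\epsilon$ have remained open.

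We approach the problem through an idea from dynamic regret. Yang et al. (2016) measure a changing environment by its **path variation** $\sum_t\|w_t^*-w_{t+1}^*\|$. They show that gradient descent with a constant step size has regret linear in this quantity, provided the losses are smooth and their gradients vanish at the minimizers. The reason is that the squared gradient is then bounded by the suboptimality.

A sampled loss $f_i$ does not satisfy their condition, but it does after its linearization at $w_t^*$ is subtracted. This subtraction leaves differences of gradients unchanged. We can therefore carry an estimate of the full gradient along the path of the minimizer, and pay only as the minimizer moves.

**Table 1.** Gradient complexity when the smoothness, strong convexity and Lipschitz constants are fixed. The last row concerns $T$ rounds of replacements among $n$ losses, with path variation $V$.

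| Updates | Regime | CSVRG or re-solving | This paper |
|---|---|---|---|
| Insertions | $n\le\epsilon^{-1/3}$ | $\tilde O(n^2)$ | $\tilde\Theta(n^2)$ |
| Insertions | $\epsilon^{-1/3}\le n\le 1/\epsilon$ | $\tilde O(n/\epsilon^{1/3})$ | $\Theta(\sqrt{n/\epsilon})$ |
| Insertions | $n\ge1/\epsilon$ | $\tilde O(\min\{n/\epsilon^{1/3},\epsilon^{-3/2}\})$ | $\tilde\Theta(1/\epsilon)$ |
| Replacements | $n+T\lesssim V\sqrt{n/\epsilon}\lesssim nT$ | $\tilde O(nT)$ | $\tilde\Theta(V\sqrt{n/\epsilon})$ |

Table 1 compares the rates. We make three contributions.

- We prove a lower bound for continual finite-sum minimization that holds for every randomized algorithm. It raises the exponent $1/4$ to $1/3$.
- We match this bound in all parameters, including the condition number, up to one logarithm. In the middle regime of Table 1 the match is up to a constant.
- For replacements, we give an algorithm whose cost is linear in the unknown path variation, and we show that its coefficient is optimal up to logarithms.

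Several lines of work are related. Warm-started gradient descent is used for machine unlearning by Neel et al. (2021), with full passes over the data at each update. Cutler et al. (2023) track a drifting minimizer with stochastic gradients of a given variance. Blum and Srinivas (2025) study sequences of instances under the assumption that a solver's running time is bounded by the distance from its starting point to the solution. Section 3 determines the best amortized price of distance for finite sums.

Our inner loop is SVRG (Johnson and Zhang, 2013; Xiao and Zhang, 2014) with an inexact anchor gradient (Harikandeh et al., 2015). The recursive gradient estimate comes from SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018), and sample sizes that depend on the step length appear in Arjevani et al. (2020). Our lower bound builds on smoothed maxima of affine functions (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015) and on hidden random directions (Woodworth and Srebro, 2016). Its new feature is that one fixed set of losses contains many independent hard problems, which the moving minimizer visits in turn.

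## 2 Optimal Gradient Complexity with Insertions

We begin with the lower bound. We then analyze a constant-step inner loop and use it to obtain the upper bound.

### 2.1 Preliminaries and a Lower Bound

Norms are Euclidean. A *call* returns the value and gradient of one available loss at one point of $\Omega$. The losses are fixed in advance, the algorithm knows the problem parameters, and its *cost* is the expected number of calls. The symbol $\gtrsim$ hides universal constants.

**Assumption 1.** Every $f_i$ is convex and $L$-smooth on $\mathbb R^d$, and every $F_t$ is $\mu$-strongly convex.

In this section we also assume $\|\nabla f_i(w)\|\le G$ on $\Omega$. Set $\kappa=L/\mu$ and $R=G/\sqrt{\mu\epsilon}$. Every point of $\Omega$ has suboptimality at most $G^2/(2\mu)=\epsilon R^2/2$, so we assume $R\ge1$. The complexity is governed by

$$Q=\min\left\{R\sqrt{\kappa n},\ \ R^2\sqrt\kappa,\ \ R^3,\ \ nR^2,\ \ n^2+n\sqrt{\kappa n}\right\}.$$

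**Theorem 1 (lower bound).** *Let $n\ge2$, $\kappa\ge2$ and $R\ge1300$. In sufficiently large dimension, every randomized algorithm that guarantees (1) has cost $\gtrsim Q$ on some instance. In this instance each $f_i$ is itself $\mu$-strongly convex.*

**Remark.** For fixed $L,\mu,G$, the quantity $Q$ has order $\min\{n^2,\sqrt{n/\epsilon},1/\epsilon\}$. At $n=\lceil\epsilon^{-1/3}\rceil$ this is of order $\epsilon^{-2/3}$. Hence no algorithm has cost $\tilde O(n/\epsilon^\alpha+1/\sqrt\epsilon)$ with $\alpha<1/3$.

The construction has $m$ hard losses and one distinguished coordinate $x$, whose range is divided into $J$ cells. In each cell, each hard loss hides $K$ directions. Fix positive integers $m,J,K$ and reals $\lambda,h>0$ such that

$$8mK(K-1)\le\kappa,\qquad \lambda h^2\ge4000\,\epsilon\max\{1,mK^2/\kappa\}. \tag{2}$$

Put $g=20\sqrt{mK\mu\epsilon}$ and $\omega=2g^2/L=800mK\epsilon/\kappa$. Then (2) implies

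$$\lambda h^2/2\ge400\epsilon+2K\omega. \tag{3}$$

For $z=(x,u)\in\mathbb R\times\mathbb R^{J\times K}$, define the affine functions

$$\psi_{jk}(z)=\tfrac\lambda2x^2-\tfrac\lambda2(x-jh)^2+g\,u_{jk}-2(k-1)\omega,\qquad j\in[J],\ k\in[K].$$

Let $\psi=\max_{j,k}\psi_{jk}$. Its Moreau envelope

$$\varphi(z)=\min_{z'}\left\{\psi(z')+\tfrac L4\|z-z'\|^2\right\}$$

is convex and $L/2$-smooth, and it satisfies $\|\nabla\varphi\|\le\lambda Jh+g$.

The decision vector is $w=(x,y)$, where $y$ consists of $mJK$ blocks of dimension $d_0$. For each $(i,j,k)\in[m]\times[J]\times[K]$, let $v_{ijk}$ be a unit vector supported on its own block, with entries $\pm d_0^{-1/2}$. Write $u^i(w)=(\langle v_{ijk},y\rangle)_{j,k}$ and set

$$f_i(w)=\varphi(x,u^i(w))+\tfrac\mu2\|w\|^2,\qquad i\in[m]. \tag{4}$$

These functions are $\mu$-strongly convex, and they are $L$-smooth because $\kappa\ge2$. Given numbers $t_j\in[m,2m]$, define

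$$x_j=jh(1+2\lambda/L),\qquad b_j=m\lambda jh+t_j\mu x_j,$$

$$\Phi_j(w)=\frac1{t_j}\Big(\sum_{i\le m}\varphi(x,u^i(w))-b_jx\Big)+\frac\mu2\|w\|^2 .$$

The next two lemmas are proved in the Appendix.

**Lemma 1.** *The unconstrained minimizer of $\Phi_j$ is $(x_j,y_j)$, where*

$$y_j=-\frac g{t_j\mu}\sum_{i,k}\theta_kv_{ijk}$$

*for a probability vector $\theta$, depending on $j$, with all $\theta_k\ge1/(2K)$. In particular, $\|y_j\|\le g/(\mu\sqrt m)$.*

**Lemma 2.** *Let $\Omega$ be a ball about the origin that contains these minimizers and whose radius does not depend on $d_0$. Let $d_0$ be sufficiently large. Suppose that, for every choice of signs, an algorithm outputs for each $j$ a point of $\Omega$ with expected $\Phi_j$-suboptimality at most $\epsilon$. Then its cost exceeds $mJK/32$ for some choice of signs.*

**Proof of Theorem 1.** Let $\bar R=R/1300\ge1$ and $m_0=\lfloor\min\{n/2,\bar R^2\}\rfloor$. Choose

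$$K=\max\left\{1,\left\lfloor\min\left\{\sqrt{\kappa/(8m_0)},\ \bar R^2/m_0\right\}\right\rfloor\right\},$$

$$J=\left\lfloor\min\left\{m_0,\ \bar R,\ \bar R\sqrt{\kappa/m_0}\right\}\right\rfloor,\qquad m=J\lfloor m_0/J\rfloor .$$

Then $J\ge1$ and $m_0/2\le m\le m_0$. Considering the cases $K=1$ and $K>1$ separately gives

$$mK\le\bar R^2,\qquad 8mK(K-1)\le\kappa,\qquad J^2\max\{1,mK^2/\kappa\}\le\bar R^2.$$

Take $\lambda=\mu$ and $h=G/(20\mu J)$. Then $\lambda h^2=\epsilon R^2/(400J^2)$, so (2) holds. Also $g\le20\bar R\sqrt{\mu\epsilon}\le G/4$.

The first $m$ losses are those of (4). Set $t_j=m+jm/J\le n$ and $b_0=0$. For $t_{j-1}<t\le t_j$, let

$$f_t(w)=-c_jx+\tfrac\mu2\|w\|^2,\qquad c_j=\tfrac Jm(b_j-b_{j-1}).$$

Any remaining losses equal $\frac\mu2\|w\|^2$. None of the losses after the first $m$ depends on the signs, and $F_{t_j}=\Phi_j$.

Let $\Omega$ be the ball of radius $G/(2\mu)$ about the origin. With $h'=h(1+2/\kappa)\le2h$, we have

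$$0\le b_j-b_{j-1}=\mu\big(mh+mh'+(2j-1)\tfrac mJh'\big)\le7\mu mh .$$

Hence $0\le c_j\le7G/20$. Since also $\|\nabla\varphi\|\le G/20+G/4$, all gradients have norm at most $G$ on $\Omega$. By Lemma 1, the minimizers of the $\Phi_j$ have norm at most $G/(10\mu)+G/(4\mu)$, so they lie in $\Omega$. Lemma 2 now shows that the cost exceeds $mJK/32$.

It remains to compare $mJK$ with $Q$. Let $N=\min\{n,R^2\}$, which is within a constant factor of $m$.

- If $\kappa\le N$, then $mJK\gtrsim\min\{N^2,R\sqrt{\kappa N}\}$. The second term is at least $Q$. If $N=n$, then $N^2\ge\frac12(n^2+n\sqrt{\kappa n})$. Otherwise $N^2=R^4\ge R^3$.
- If $\kappa>N$, then $mJK\gtrsim\min\{n,R\}\cdot\min\{\sqrt{\kappa N},R^2\}$. For $n\ge R$, this product is at least $Q$. For $n<R$, it equals $\min\{n\sqrt{\kappa n},nR^2\}$, which is at least $Q/2$ because $\kappa>n$.

In both cases $mJK\gtrsim Q$. ∎

### 2.2 A Constant-Step Inner Loop

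Let $F=\mathbb E_if_i$ be a $\mu$-strongly convex mixture of the losses. Let $w^*$ be its minimizer over $\Omega$, and write $\Delta(w)=F(w)-F(w^*)$. The function $f_i(w)-\langle\nabla f_i(w^*),w\rangle$ is convex and smooth, and its gradient vanishes at $w^*$. The standard inequality on which Yang et al. (2016) rely therefore gives

$$\|\nabla f_i(w)-\nabla f_i(w^*)\|^2\le2L\big(f_i(w)-f_i(w^*)-\langle\nabla f_i(w^*),w-w^*\rangle\big).$$

Average over $i$ and use $\langle\nabla F(w^*),w-w^*\rangle\ge0$. For all $w,z\in\Omega$ we obtain

$$\mathbb E_i\|\nabla f_i(w)-\nabla f_i(z)\|^2\le4L\big(\Delta(w)+\Delta(z)\big). \tag{5}$$

The procedure $\mathrm{Inner}(z,v)$ receives an anchor $z\in\Omega$ and an estimate $v$ of $\nabla F(z)$. Starting from $y_1=z$, it draws independent indices $i_s$ from the mixture and performs

$$y_{s+1}=\Pi_\Omega\big[y_s-\eta\big(\nabla f_{i_s}(y_s)-\nabla f_{i_s}(z)+v\big)\big],\qquad s=1,\dots,M,$$

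where $\Pi_\Omega$ is the projection onto $\Omega$. It returns the average $\bar y$ of $y_2,\dots,y_{M+1}$. The following lemma, proved in the Appendix, does not use the bound $G$.

**Lemma 3.** *If $\eta\le1/(16L)$, then*

$$\mathbb E\,\Delta(\bar y)\le\frac{2\|z-w^*\|^2}{\eta M}+32\eta L\,\Delta(z)+\frac4\mu\|v-\nabla F(z)\|^2 .$$

### 2.3 Tracking with Insertions

**Theorem 2 (upper bound).** *There is an algorithm that guarantees (1) for all $t\le n$ with cost*

$$O\Big(\min\Big\{R\sqrt{\kappa n},\ \ R^2\min\{\sqrt\kappa,R\}\log(2n),\ \ nR^2,\ \ (n^2+n\sqrt{\kappa n})\log(2R)\Big\}\Big).$$

We first divide the path of the minimizer into short pieces. For real $\sigma\ge1$, let $p_\sigma$ be the law of $\lceil U\rceil$ with $U$ uniform on $(0,\sigma]$, and let $F_\sigma=\mathbb E_{i\sim p_\sigma}f_i$. This agrees with $F_t$ at integers. It is a convex combination of $F_{\lfloor\sigma\rfloor}$ and $F_{\lceil\sigma\rceil}$, so it is $\mu$-strongly convex. Let $w_\sigma^*$ and $\Delta_\sigma$ be its minimizer and suboptimality.

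**Lemma 4.** *If $\sigma\le\sigma'$ and $\tau=1-\sigma/\sigma'\le1/(4R)$, then $\|w_\sigma^*-w_{\sigma'}^*\|\le2\tau G/\mu$, and $\Delta_{\sigma'}(w)\le2\Delta_\sigma(w)+3\epsilon/8$ for all $w\in\Omega$.*

**Proof.** We can write $F_{\sigma'}=(1-\tau)F_\sigma+\tau F^+$ for a mixture $F^+$ of the losses. Hence $F_{\sigma'}-F_\sigma$ is $2\tau G$-Lipschitz on $\Omega$, and

$$\mu\|w_\sigma^*-w_{\sigma'}^*\|^2\le\Delta_\sigma(w_{\sigma'}^*)+\Delta_{\sigma'}(w_\sigma^*)\le2\tau G\|w_\sigma^*-w_{\sigma'}^*\|.$$

This proves the first claim. The same Lipschitz bound gives

$$\Delta_{\sigma'}(w)\le\Delta_\sigma(w)+2\tau G\|w-w_\sigma^*\|+2\tau G\|w_\sigma^*-w_{\sigma'}^*\|.$$

By Young's inequality and strong convexity, the middle term is at most $2\tau^2G^2/\mu+\Delta_\sigma(w)$. The last term is at most $4\tau^2G^2/\mu$. Finally, $6\tau^2G^2/\mu\le3\epsilon/8$. ∎

Divide time into epochs $[s,2s]$ with $s=1,2,4,\dots$. In each epoch use the grid $\sigma_k=s(1+k/q)$ for $k=0,\dots,q$, where $q=\lceil4R\rceil$. We will compute points $z_k$ satisfying

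$$\mathbb E\,\Delta_{\sigma_k}(z_k)\le\epsilon/4. \tag{6}$$

By Lemma 4, this implies

$$\mathbb E\,\Delta_\sigma(z_k)\le\epsilon\quad\text{for all }\sigma\in[\sigma_k,\sigma_{k+1}]. \tag{7}$$

In round $t$ we process all remaining grid points $\sigma_k\le t$ and output the latest $z_k$. This uses only losses that have arrived, and (7) gives (1). Algorithm 1 handles the main case, in which $\kappa\le N:=\min\{s,R^2\}$.

> **Algorithm 1** (one epoch). The input $z_0$ satisfies (6). Set $H=\lceil\sqrt{N/\kappa}\rceil$ and $B=\lceil384\kappa H\rceil$. For $k=1,\dots,q$:
>
> 1. If $H$ divides $k-1$, *refresh*. When $2s\le64R^2$, compute $v_k=\nabla F_{\sigma_k}(z_{k-1})$ exactly. Otherwise let $v_k$ be the average of $\lceil64R^2\rceil$ independent samples $\nabla f_i(z_{k-1})$ with $i\sim p_{\sigma_k}$.
> 2. If $H$ does not divide $k-1$, let $v_k$ be $v_{k-1}$ plus the average of $B$ independent copies of
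> $$X=\nabla f_i(z_{k-1})-\nabla f_i(z_{k-2})+\tau_k\big(\nabla f_a(z_{k-1})-\nabla f_b(z_{k-1})\big).$$
> Here $\tau_k=1-\sigma_{k-1}/\sigma_k$. The indices are independent, with $i,b\sim p_{\sigma_{k-1}}$ and $a=\lceil U\rceil$ for $U$ uniform on $(\sigma_{k-1},\sigma_k]$.
> 3. Set $z_k=\mathrm{Inner}(z_{k-1},v_k)$ for $F_{\sigma_k}$, with $\eta=1/(512L)$ and $M=\lceil2^{15}\kappa\rceil$.

**Lemma 5.** *If $\kappa\le N$, Algorithm 1 maintains (6) and makes $O(R\sqrt{\kappa N})$ calls.*

**Proof.** Let $e_k=v_k-\nabla F_{\sigma_k}(z_{k-1})$, and assume (6) for all indices below $k$. At a refresh,

$$\mathbb E\|e_k\|^2\le G^2/(64R^2)=\mu\epsilon/64.$$

At any other step, the conditional mean of $X$ is $\nabla F_{\sigma_k}(z_{k-1})-\nabla F_{\sigma_{k-1}}(z_{k-2})$. Thus $e_k-e_{k-1}$ has conditional mean zero. By independence and (5), the conditional variance of $X$ is at most

$$4L\big(\Delta_{\sigma_{k-1}}(z_{k-1})+\Delta_{\sigma_{k-1}}(z_{k-2})\big)+2\tau_k^2G^2 .$$

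By (6) and (7), this has expectation at most $5L\epsilon+\mu\epsilon/8\le6L\epsilon$. Fewer than $H$ such steps follow a refresh, so

$$\mathbb E\|e_k\|^2\le\mu\epsilon/64+6HL\epsilon/B\le\mu\epsilon/32 .$$

Now apply Lemma 3 conditionally, using $\|z-w^*\|^2\le2\Delta(z)/\mu$. Together with (7), it gives

$$\mathbb E\,\Delta_{\sigma_k}(z_k)\le\tfrac18\,\mathbb E\,\Delta_{\sigma_k}(z_{k-1})+\tfrac4\mu\,\mathbb E\|e_k\|^2\le\epsilon/4 .$$

This completes the induction. The number of calls is

$$O\big(q(\kappa+B)+(1+q/H)N\big)=O\big(R\sqrt{\kappa N}+N\big),$$

and $N\le R\sqrt N$. ∎

The other cases use two published results, both for methods that query only points of $\Omega$.

- **(F1)** Projected SGD with weighted averaging reaches expected suboptimality at most $2G^2/(\mu(M+1))$ with $M$ calls (Lacoste-Julien et al., 2012). So $O(R^2)$ calls give accuracy $\epsilon/4$.
- **(F2)** Consider an average of $m$ convex $L$-smooth functions over $\Omega$. Started at $z$, the non-strongly convex version of Katyusha reaches expected suboptimality $O\big(\Delta(z)/S^2+L\|z-w^*\|^2/(mS^2)\big)$ with $O(mS)$ calls (Allen-Zhu, 2018). If the average is $\mu$-strongly convex, $O(m+\sqrt{\kappa m})$ calls therefore divide the expected suboptimality by $4$.

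Fact (F2) applies to $F_\sigma$, which is an unweighted average of $\lceil\sigma\rceil$ convex $2L$-smooth functions.

**Proof of Theorem 2.** An epoch can maintain (6) in three ways.

- Applying (F1) at each grid point costs $O(R^3)$.
- If $s\le\kappa$, applying (F2) from $z_{k-1}$ at each grid point costs $O(R\sqrt{\kappa s})$. It restores (6) because of (7).
- If $\kappa\le\min\{s,R^2\}$, Algorithm 1 costs $O(R\min\{\sqrt{\kappa s},R\sqrt\kappa\})$.

In every case the cheapest available option costs

$$O\big(\min\{R\sqrt{\kappa s},\ R^2\sqrt\kappa,\ R^3\}\big).$$

Initializing (6) for $F_1$ costs $O(\min\{R^2,\sqrt\kappa\log(2R)\})$, which is within this bound for $s=1$. Summing over the powers of two $s\le n$ gives the first two terms of the theorem, since the sum of $\sqrt s$ is geometric.

The last two terms follow by solving every $F_t$ from scratch, with (F1) or with $O(\log(2R))$ applications of (F2). The algorithm selects the cheapest of these strategies in advance. ∎

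**Remark.** Theorems 1 and 2 differ by a factor $O(\log(2nR))$. They agree up to a constant whenever $Q$ equals $R\sqrt{\kappa n}$ or $nR^2$. For example, take the statistical accuracy $\epsilon=G^2/(\mu n)$, with $2\le\kappa\le n$ and $n$ large. Solving only $F_n$ costs $O(n)$, whereas solving all prefixes costs $\Theta(n\sqrt\kappa)$.

## 3 Optimal Gradient Complexity with Replacements

We now let the cost depend on the actual movement of the minimizer. In each round $t\le T$, the function $F_t$ is an average of $n$ losses. Between rounds at most one loss is replaced, and the departing loss may be queried as it leaves. We keep Assumption 1 and requirement (1). In place of the gradient bound $G$, we impose the vanishing gradient condition of Yang et al. (2016) on the averages.

**Assumption 2.** The diameter of $\Omega$ is at most $D$, and $\nabla F_t(w_t^*)=0$ for every $t$.

Given a starting point $w_0\in\Omega$, define

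$$V=\|w_0-w_1^*\|+\sum_{t<T}\|w_t^*-w_{t+1}^*\|,\qquad r=\sqrt{\epsilon/\mu}.$$

### 3.1 A Lower Bound in Terms of the Path Variation

**Theorem 3 (lower bound).** *Let $\kappa\ge2$, $n\ge\kappa^2$ and $\bar V\ge220\,r\sqrt n/\kappa$. In sufficiently large dimension, every algorithm that guarantees (1) has cost $\gtrsim\min\{nT,\ \kappa\sqrt n\,\bar V/r\}$ on some instance with $V\le\bar V$.*

**Proof.** Use the construction of Section 2.1 with

$$m=n-1,\quad t_j=n,\quad K=1,\quad\lambda=\frac L2,\quad h=\frac{90r\sqrt n}\kappa,\quad J=\min\Big\{T,\Big\lfloor\frac{\kappa\bar V}{220r\sqrt n}\Big\rfloor\Big\}.$$

Condition (2) holds because $\lambda h^2=4050\,\epsilon n/\kappa$. The losses (4) are never replaced. In round $j\le J$ the remaining loss is $-b_jx+\frac\mu2\|w\|^2$, so that $F_j=\Phi_j$. Nothing changes after round $J$.

By Lemma 1, $x_j=2jh$ and $\|y_j\|\le20r$. Take $w_0=0$. Each of the $J$ nonzero terms of $V$ is at most $2h+40r\le220r\sqrt n/\kappa$, so $V\le\bar V$. Let $\Omega$ be the ball of radius $2\bar V$ about the origin. Then Assumption 2 holds with $D=4\bar V$, and Lemma 2 gives cost greater than $(n-1)J/32$. ∎

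### 3.2 Tracking with Replacements

**Theorem 4 (upper bound).** *Under Assumptions 1 and 2, there is an algorithm that does not know $V$, guarantees (1) in every round, and has cost*

$$O\Big(n+\kappa^2\Lambda\,T+\big(\kappa\sqrt{n\Lambda}+\kappa^2\Lambda\big)\frac Vr\Big),\qquad\text{where }\Lambda=O\big(\log(2T+LD^2/\epsilon)\big).$$

**Remark.** For $n\ge\kappa^2$, the coefficient of $V$ is $\tilde O(L\sqrt{n/(\mu\epsilon)})$. The bound matches Theorem 3 up to logarithms whenever $n+\kappa^2T\lesssim\kappa\sqrt n\,V/r\lesssim nT$. We do not claim that the additive term $\kappa^2T$ is optimal.

**Proof.** Set

$$I=\lceil\log_2(2+D/r)\rceil,\quad \Lambda=\ln\big(10T^2I^2(1+LD^2/\epsilon)\big),\quad\delta=\frac{\mu r}{64},\quad\ell=\frac{\delta\sqrt n}{4L\sqrt\Lambda}.$$

*The algorithm.* We keep an anchor $z$ and an estimate $v$ of $\nabla F_t(z)$. Initially $z=w_0$ and $v$ is exact. At a replacement, we add $(\nabla f_{\rm new}(z)-\nabla f_{\rm old}(z))/n$ to $v$, which leaves its error unchanged. All runs of Inner use $\eta=\mu/(2^{14}L^2)$ and $M=\lceil2^{25}\kappa^2\rceil$.

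In each round we repeat the following test at most $I$ times.

1. Run $\lceil8\Lambda\rceil$ independent copies of $\mathrm{Inner}(z,v)$. Among their outputs, let $y$ be the center of the smallest ball that contains more than half of them. This is the selection rule of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).
2. Let $s=\|y-z\|$. If $s\le5r$, stop testing.
3. Otherwise move the anchor to $y$. If its total movement since the last exact gradient is now at least $\ell$, recompute $v$ exactly. If not, add to $v$ the average of $B=\lceil ns/\ell\rceil$ independent samples of $\nabla f_i(y)-\nabla f_i(z)$, where $z$ is the previous anchor.

The output of the round is one further run of $\mathrm{Inner}(z,v)$.

*The gradient estimate.* A move has $ns/\ell\ge1$, so $B\le2ns/\ell$. Between exact computations, the error of $v$ is therefore a martingale with at most $2n$ increments. Each increment has norm at most $2Ls/B\le2L\ell/n$.

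A Hilbert-space martingale that starts at zero and has $m$ increments of norm at most $c$ reaches norm $\delta$ with probability at most $2\exp(-\delta^2/(2mc^2))$ (Pinelis, 1994, Theorem 3.5). Here that probability is $2e^{-\Lambda}$, and there are at most $2TI$ such stretches.

*A single test.* Suppose the error of $v$ is at most $\delta$, and let $\rho=\|z-w_t^*\|$. Assumption 2 gives $\Delta(z)\le L\rho^2/2$. Lemma 3 then yields

$$\mathbb E\,\Delta(\bar y)\le\mu(\rho^2+r^2)/512. \tag{8}$$

By strong convexity and Markov's inequality, each copy lies within $\alpha=(\rho+r)/8$ of $w_t^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half do so with probability at least $1-e^{-\Lambda}$. In that case the selected ball has radius at most $2\alpha$ and contains one of these copies. Hence

$$\|y-w_t^*\|\le3(\rho+r)/8. \tag{9}$$

Call it a *failure* if the error of $v$ ever exceeds $\delta$ or some test violates (9). The probability of failure is at most

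$$5TIe^{-\Lambda}=\frac1{2TI(1+LD^2/\epsilon)}. \tag{10}$$

*Movement.* Suppose no failure has occurred. If $s>5r$, then $s\le\rho+3(\rho+r)/8$ forces $\rho>3r$. By (9), the move at least halves $\rho$, and $s\le3\rho/2$. It therefore decreases $\rho$ by at least $s/3$.

The initial value of $\rho$ and its increases at replacements sum to at most $V$. So the anchor travels at most $3V$ in total, in at most $V/r$ moves.

*Accuracy.* Without a failure, a round cannot contain $I$ moves, because the last would start at distance at most $D/2^{I-1}<2r$ from $w_t^*$. Hence testing ends with $s\le5r$, and (9) gives $\rho\le9r$. By (8), the output has conditional expected suboptimality at most $82\epsilon/512<\epsilon/2$. Suboptimality never exceeds $LD^2/2$, so by (10) failures add at most $\epsilon/4$. This proves (1).

*Cost.* Initialization and replacements cost $O(n+T)$. Without a failure, the runs of Inner cost $O(\kappa^2\Lambda(T+V/r))$. The updates of $v$ during moves, including exact recomputations, cost

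$$O(nV/\ell)=O\big(\kappa\sqrt{n\Lambda}\,V/r\big).$$

Every execution makes $O(TI(n+\kappa^2\Lambda))$ calls. By (10), failures therefore add $O(n+\kappa^2\Lambda)$ to the expectation. ∎

## 4 Conclusions

We have determined the gradient complexity of continual finite-sum minimization up to one logarithmic factor, jointly in the number of losses, the accuracy and the condition number. For replacements with $n\ge\kappa^2$, we have determined the optimal cost per unit of path variation up to logarithms. Both upper bounds carry a gradient estimate along the minimizer's path, and both lower bounds place independent hard problems along that path. The lower bounds need large dimension, so the complexity in fixed dimension remains open, as does the case without strong convexity.

## A Proof of Lemma 1

Let $P(z)$ be the minimizer in the definition of $\varphi(z)$. We use three standard properties of the Moreau envelope:

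- The map $P$ is nonexpansive.
- $\nabla\varphi(z)=\frac L2(z-P(z))\in\partial\psi(P(z))$.
- If $a\in\partial\psi(z')$, then $\nabla\varphi(z'+2a/L)=a$.

Fix $j$, and put

$$\beta=\frac{g^2}{t_j\mu}+\omega,\qquad\theta_k=\frac1K+\frac{(K+1-2k)\,\omega}\beta .$$

The $\theta_k$ sum to one. Since $\omega/\beta\le4m/\kappa$, condition (2) gives $\theta_k\ge1/(2K)$.

Let $z'=(jh,u')$, where $u'_{jk}=-\theta_k\beta/g$ and the coordinates of all other cells are zero. For every $k$,

$$\psi_{jk}(z')-\tfrac\lambda2(jh)^2=-\beta/K-(K-1)\omega\ge-400\epsilon-K\omega .$$

For $j'\ne j$, we have $\psi_{j'k}(z')-\frac\lambda2(jh)^2\le-\lambda h^2/2$. By (3), all $K$ pieces of cell $j$ attain the maximum at $z'$. Hence $a=(\lambda jh,g\theta)\in\partial\psi(z')$, where $\theta$ is placed on the coordinates of cell $j$.

It follows that $\nabla\varphi=a$ at

$$z'+2a/L=\big(x_j,\ -g\theta/(t_j\mu)\big).$$

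At $w=(x_j,y_j)$, this point equals $(x,u^i(w))$ for every $i$. Therefore

$$\partial_x\Phi_j=\frac{m\lambda jh-b_j}{t_j}+\mu x_j=0,\qquad\nabla_y\Phi_j=\frac g{t_j}\sum_{i,k}\theta_kv_{ijk}+\mu y_j=0 .$$

Finally, orthonormality gives $\|y_j\|=g\sqrt m\,\|\theta\|/(t_j\mu)\le g/(\mu\sqrt m)$. ∎

## B Proof of Lemma 2

For nonempty $S\subseteq[J]\times[K]$, let $\varphi_S$ be the envelope of $\max_{p\in S}\psi_p$. It depends only on $x$ and $(u_p)_{p\in S}$.

**Step 1: a call exposes at most two new pieces.** Let $S$ be any set of indices, and let $\bar z$ have $u_p=0$ for all $p\notin S$. Write $z'=(x',u')=P(\bar z)$ and define

$$\mathcal N(S,\bar z)=\{p\notin S:\ \psi_p(z')>\psi(z')-\omega/2\}.$$

The $u$-part of $\nabla\varphi(\bar z)$ is $g$ times a probability vector. Hence $gu'_p\in[-\omega,0]$ for $p\notin S$. As $(j,k)$ ranges over $\mathcal N(S,\bar z)$, the numbers

$$\tfrac\lambda2(x'-jh)^2+2(k-1)\omega$$

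therefore lie in an interval of length $3\omega/2$.

Two indices with the same $j$ and different $k$ give numbers at least $2\omega$ apart. Now suppose $j\ne j'$, with $jh$ and $j'h$ on the same side of $x'$. Their numbers differ by at least $\lambda h^2/2-2(K-1)\omega$, which is at least $2\omega$ by (3). Each side of $x'$ thus contributes at most one index, and $|\mathcal N(S,\bar z)|\le2$.

**Step 2: small perturbations expose nothing more.** All pieces are $A$-Lipschitz, where $A=\lambda Jh+g$. Let $S'=S\cup\mathcal N(S,\bar z)$. This set is nonempty, since it contains the pieces that are maximal at $z'$.

Suppose $\|z-\bar z\|\le\omega/(8A)$. Because $P$ is nonexpansive, every $p\notin S'$ satisfies $\psi_p(P(z))\le\psi(P(z))-\omega/4$. So $\psi$ agrees with $\max_{p\in S'}\psi_p$ near $P(z)$. By convexity, $P(z)$ also solves the problem that defines $\varphi_{S'}(z)$. Thus $\varphi$ and $\varphi_{S'}$ have the same value and gradient at $z$.

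**Step 3: a simulated oracle.** Draw all signs independently and uniformly. The simulation keeps sets $S_1,\dots,S_m$, initially empty. It answers a call to $f_i$ at $w$ as follows.

1. Form $\bar z$ from $(x,u^i(w))$ by setting the $u$-coordinates outside $S_i$ to zero.
2. Add $\mathcal N(S_i,\bar z)$ to $S_i$, and reveal the corresponding vectors $v_{ijk}$.
3. Answer with $\varphi_{S_i}$ in place of $\varphi$.

The simulation stops if the algorithm attempts more than $mJK/8$ calls.

The choice of vectors to reveal depends only on the algorithm's coins and the vectors revealed earlier. Given the history, the unrevealed vectors are therefore still independent and uniform. Let $\varrho$ be the radius of $\Omega$, and set

$$\xi=\min\Big\{\frac\omega{8A\sqrt{JK}},\ \frac g{8Km\mu}\Big\}.$$

Consider a query or output $(x,y)$ and a vector $v$ that is unrevealed when this point is chosen. By Hoeffding's inequality,

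$$\Pr\big(|\langle v,y\rangle|>\xi\big)\le2\exp\big(-d_0\xi^2/(2\varrho^2)\big).$$

There are at most $(mJK/8+J)\,mJK$ such pairs. For large $d_0$, all these inner products have magnitude at most $\xi$ with probability at least $3/4$. On this event, Step 2 and induction show that the real and simulated runs coincide until the simulation stops.

**Step 4: counting.** Suppose the cost is at most $mJK/32$ for every choice of signs. By Markov's inequality, the real run makes at most $mJK/8$ calls with probability at least $3/4$. With probability at least $1/2$, both this event and that of Step 3 occur. By Step 1, at least $3mJK/4$ vectors are then never revealed.

Let $v_{ijk}$ be one of them. The output for $\Phi_j$ has inner product at least $-g/(8Km\mu)$ with it. By Lemma 1, the minimizer of $\Phi_j$ has inner product at most $-g/(4Km\mu)$ with it. By strong convexity and orthonormality, the expected sum of the $J$ suboptimalities is at least

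$$\frac12\cdot\frac{3mJK}4\cdot\frac\mu2\Big(\frac g{8Km\mu}\Big)^2=\frac{3Jg^2}{1024\,Km\mu}=\frac{1200}{1024}\,J\epsilon>J\epsilon .$$

This contradicts the guarantee of the algorithm. ∎

## C Proof of Lemma 3

Let $e=v-\nabla F(z)$, and write the update direction as $g_s=\nabla F(y_s)+e+\zeta_s$. Given the past, $\zeta_s$ has mean zero. By (5), its second moment is at most $4L(\Delta(y_s)+\Delta(z))$.

Put $a_s=\|y_s-w^*\|^2$ and $d_s=y_{s+1}-y_s$. Convexity and smoothness give

$$\Delta(y_{s+1})\le\langle\nabla F(y_s),y_{s+1}-w^*\rangle+\tfrac L2\|d_s\|^2 .$$

The optimality condition of the projection gives

$$\langle g_s,y_{s+1}-w^*\rangle\le\frac{a_s-a_{s+1}-\|d_s\|^2}{2\eta}.$$

Young's inequality and strong convexity give

$$-\langle\zeta_s,d_s\rangle\le\eta\|\zeta_s\|^2+\frac{\|d_s\|^2}{4\eta},\qquad-\langle e,y_{s+1}-w^*\rangle\le\frac{\|e\|^2}\mu+\frac{\Delta(y_{s+1})}2 .$$

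Combining these inequalities with $L/2\le1/(4\eta)$, we obtain

$$\frac{\Delta(y_{s+1})}2\le\frac{a_s-a_{s+1}}{2\eta}+\eta\|\zeta_s\|^2-\langle\zeta_s,y_s-w^*\rangle+\frac{\|e\|^2}\mu .$$

Let $\Sigma=\sum_{s=2}^{M+1}\mathbb E\,\Delta(y_s)$. Taking expectations and summing over $s\le M$ yields

$$\frac\Sigma2\le\frac{a_1}{2\eta}+4\eta L\big(\Sigma+2M\Delta(z)\big)+\frac{M\|e\|^2}\mu .$$

Since $4\eta L\le1/4$, the term in $\Sigma$ on the right can be moved to the left, leaving at least $\Sigma/4$. The lemma follows from $\mathbb E\,\Delta(\bar y)\le\Sigma/M$. ∎
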